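# Which Information Structures Admit Riccati Feedback in LQ Control of Itô Systems with Random Coefficients?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear quadratic control of Itô systems with state- and control-dependent noise. The controller observes prescribed linear functionals of the Brownian motion, together with arbitrary information about an independent environment. The coefficients are random and satisfy bounds on their values and Malliavin derivatives. Fix a square-integrable function $\rho\ge1$. We prove that every uniformly convex problem has a Riccati feedback, with gain of order $\rho$ plus the bound on the drift input matrix, if and only if the observation projections satisfy a commutator estimate. The Riccati equation is operator-valued and is understood in a weak sense, and its solution is unique. The estimate holds for deterministic control and for delayed, sampled and noisy linear observations. It fails for a sum of two noises with different delays. We also construct a scalar problem in which every control satisfies Bellman's differential equation almost everywhere on an interval, so that no completion of squares exists.

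**Keywords:** Stochastic LQ control; random coefficients; information structure; Riccati equation; Malliavin calculus.

## 1 Introduction

Since Kalman [1] and Wonham [2], linear quadratic (LQ) problems have been solved by turning a Riccati equation into a feedback law. For random coefficients, Bismut [3] introduced a backward stochastic Riccati equation. Tang [4, 5] proved its solvability, and Sun, Xiong and Yong [6] extended this to uniformly convex costs. In these works the controller observes all the noise.

With less information the equation changes. For deterministic coefficients, Zhang and Xu [7] treated input delay, and Hu and Tang [8] treated mixed deterministic and random controls. Hu and Øksendal [9] studied random coefficients with a general subfiltration. Li, Xu and Zhang [10] considered deterministic controls with random coefficients. Assuming that a coupled Riccati-type system is solvable, they obtained a controller of the form $-\Upsilon_t^{-1}E[M_tx(t)]$. Their weight $\Upsilon_t$ comes from a linear Lyapunov equation, whereas the weight in [4] comes from the Riccati solution itself.

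This raises the question of which information structures admit such a controller, and of what determines its weight. We answer it for observations that are linear in the noise and independent of the control, and for coefficients with bounded Malliavin derivatives. Let $p_\theta$ project onto the linear functionals known at time $\theta$, and let $\chi_I$ restrict a function to a time interval $I$. The decisive condition is
$$\|p_\theta\chi_I-\chi_Ip_\theta\|^2\le\kappa\int_I\rho(t)^2dt .$$
Under this condition, uniform convexity is equivalent to solvability of one Riccati equation, and the optimal control is $-\Upsilon_t^{-1}E[M_tx(t)\mid\mathcal G_t]$ (Theorem 1). The condition is also necessary for all problems to have gains with the corresponding bound, whatever the form of the feedback (Theorem 2). A single formula for the weight explains the difference between [4] and [10] (Corollary 1). Without the condition, even the differential form of dynamic programming can fail (Theorem 3).

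The closest work on the form of the equation is by Wei and Yong [11]. Building on transposition solutions [12], they describe operators that are nonlocal in the probability variable by a triple consisting of the value operator and two diffusion responses. We use such a triple too. Their controls are fully adapted, and their Riccati equation is solved under compatibility conditions with a prescribed diffusion weight. Here the weight is an unknown, and its existence is derived from the information structure.

Our condition has a precedent in quantum probability. Journé and Meyer [13] found an operator martingale that is not a stochastic integral. Pautrat [14] showed that a second quantization is such an integral exactly when the underlying operator is a multiplication plus a Hilbert–Schmidt operator. These results are not used in the proofs. Theorem 3 uses Davidson's similarity theorem [15] and is related to Larson's non-factorization theorem [16].

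Section 2 formulates the problem, Section 3 contains the results and proofs, and Section 4 concludes.

*Notation.* Let $w$ be a $d$-dimensional Brownian motion, and let $\mathcal F_0$ be a countably generated $\sigma$-field independent of $w$. The completed filtration generated by both is $\{\mathcal F_t\}$, and $E_t=E[\cdot\mid\mathcal F_t]$. Put $H=L^2(0,T;\mathbb R^d)$ and $w(f)=\int_0^Tf'dw$, where a prime denotes transposition. Multiplication by the indicator of $I$ is $\chi_I$, and $[X,Y]=XY-YX$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the relevant $L^2$ space, expectation included; $\|\cdot\|$ also denotes operator norms.

The Malliavin derivative with respect to $w$ is $\nabla$. Its domain $\mathbb D$ has norm $(\|\xi\|^2+\|\nabla\xi\|^2)^{1/2}$; see [17]. The $\mathcal F_t$-measurable elements of $L^2$ and $\mathbb D$ form $L^2_t$ and $\mathbb D_t$. Constants $c$ may depend on the problem, but not on times, intervals or partitions.

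## 2 Problem Statement

The state $x\in\mathbb R^n$ and the control $u\in\mathbb R^m$ are related by
$$dx(t)=[A_tx(t)+B_tu(t)]dt+[C_tx(t)+D_tu(t)]\cdot dw(t),\qquad x(s)=\xi\in L^2_s. \tag{1}$$
Here $C_t$ and $D_t$ have $nd$ rows, and $\sigma\cdot dw=\sum_i\sigma_idw_i$ for $\sigma=(\sigma_1,\dots,\sigma_d)\in\mathbb R^{nd}$. The cost is
$$J(s,\xi;u)=E\Big\{\int_s^T[x'Q_tx+u'R_tu]dt+x'(T)P_Tx(T)\Big\}. \tag{2}$$

An *information structure* has two parts. The first is any filtration $\mathcal A_t\subset\mathcal F_0$. The second is an increasing, right-continuous family of closed subspaces $S_t\subset H$, where the elements of $S_t$ vanish after time $t$. Let $p_t$ be the orthogonal projection onto $S_t$, and set
$$\mathcal G_t=\mathcal A_t\vee\sigma\{w(f):f\in S_t\},\qquad \hat E_t=E[\cdot\mid\mathcal G_t].$$
The admissible set $\mathcal U_s$ consists of the square-integrable $\mathcal G_t$-adapted processes on $[s,T]$. By separability, $\mathcal G_t=\mathcal G_{t-}$ up to null sets, and $p_t=p_{t-}$, for all but countably many $t$.

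**Assumption 1.** The coefficients are progressively measurable, $P_T$ is $\mathcal F_T$-measurable, and $Q,R,P_T$ are symmetric. All entries belong to $\mathbb D$. For a constant $K$ and a function $b\in L^2(0,T)$, almost everywhere,
$$|\alpha|+|\nabla_r\alpha|\le K\quad(\alpha=A_t,C_t,D_t,Q_t,R_t,P_T),\qquad |B_t|+|\nabla_rB_t|\le b(t).$$

**Problem 1.** Given $(s,\xi)$, minimize (2) over $\mathcal U_s$ subject to (1).

Write $V(s,\xi)$ for the infimum. The problem is *uniformly convex* if $J(0,0;u)\ge\delta\|u\|^2$ on $\mathcal U_0$ for some $\delta>0$. This holds, for example, when $Q,P_T\ge0$ and $R\ge\delta I$.

Fix $\rho\in L^2(0,T)$ with $\rho\ge1$.

**Assumption 2.** There is a constant $\kappa$ such that, for every $\theta<T$ and every interval $I$,
$$\|[p_\theta,\chi_I]\|^2\le\kappa\int_I\rho(t)^2dt. \tag{3}$$

**Remark 1.** Assumption 1 allows bounded coefficients that are uniformly Lipschitz in the path of $w$ for the supremum norm. Their dependence on $\mathcal F_0$, for instance on a hidden Markov chain, need only be measurable. Assumption 2 does not involve the system or $\mathcal A_t$.

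## 3 Main Result

We begin with the variational description of Problem 1. For any square-integrable $\mathcal F_t$-adapted $u$, define $(y,q)$ and $g$ by
$$dy=-(A'y+C'q+Qx)dt+q\cdot dw,\quad y(T)=P_Tx(T),\qquad g=Ru+B'y+D'q. \tag{4}$$
For $I=(s,t]$, define the regret
$$\Gamma_I(\xi,u)=\int_I[\langle Qx,x\rangle+\langle Ru,u\rangle]dr+V(t,x(t))-V(s,\xi).$$

**Lemma 1.** *Let Assumption 1 hold and let Problem 1 be uniformly convex.*

*(i) Each $(s,\xi)$ has a unique optimal control, characterized by $\hat E_tg(t)=0$ a.e. For this control, $\Pi_s\xi:=y(s)$ defines a self-adjoint operator with $\|\Pi_s\|\le c$ and $V(s,\xi)=\langle\Pi_s\xi,\xi\rangle$. It commutes with multiplication by bounded $\mathcal G_s$-measurable scalars.*

*(ii) The regret is nonnegative and vanishes for the optimal control. Moreover, $\Gamma_I(0,u)\ge\delta\int_I\|u\|^2dr$.*

*Proof.* By Itô's formula, $\mathbf J(\xi,u)=(y(s),g)$ is the bounded self-adjoint operator of the quadratic form $J(s,\cdot\,;\cdot)$. Extending controls by zero gives $J(s,0;u)\ge\delta\|u\|^2$ on $\mathcal U_s$. Minimizing this coercive form gives (i); the last claim holds because $\mathbf J$ and $\hat E_t$, $t\ge s$, commute with the stated multiplications. Part (ii) follows since $\Gamma_I(\xi,u)+V(s,\xi)$ is the least cost among controls agreeing with $u$ on $I$. ∎

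We now define the Riccati equation. Its unknowns are three weakly measurable families of operators:

- self-adjoint $\Pi_t$ on $L^2_t(\mathbb R^n)$, uniformly bounded, with $\Pi_T=P_T$;
- self-adjoint $\Sigma_t$ on $L^2_t(\mathbb R^{nd})$, uniformly bounded;
- $\Lambda_t:\mathbb D_t(\mathbb R^{nd})\to L^2_t(\mathbb R^n)$, with norm square-integrable in $t$.

For $v\in\mathbb D\cap L^2(\mathcal G_t;\mathbb R^m)$ put
$$\Upsilon_tv=\hat E_t[(R_t+D_t'\Sigma_tD_t)v],\qquad \mathcal M_t^*v=(\Pi_tB_t+C_t'\Sigma_tD_t+\Lambda_tD_t)v. \tag{5}$$
Also put
$$\mathcal L_t(x,a,\sigma)=2\langle\Pi_tx,a\rangle+\langle\Sigma_t\sigma,\sigma\rangle+2\langle x,\Lambda_t\sigma\rangle .$$
A *test process* on $[s,T]$ satisfies $dx=a\,dt+\sigma\cdot dw$, with $x(s)\in\mathbb D_s$ and adapted $a\in L^1(s,T;\mathbb D)$, $\sigma\in L^2(s,T;\mathbb D)$.

The triple *solves the Riccati equation* if $\Upsilon_t$ is uniformly positive, $\mathcal M_t^*$ extends to $L^2(\mathcal G_t)$ with norm square-integrable in $t$, and every test process satisfies
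$$\begin{aligned}\langle P_Tx(T),x(T)\rangle-\langle\Pi_sx(s),x(s)\rangle=\int_s^T\big[&\mathcal L_t(x,a,\sigma)-\mathcal L_t(x,Ax,Cx)\\&-\langle Qx,x\rangle+\langle\Upsilon_t^{-1}\mathcal M_tx,\mathcal M_tx\rangle\big]dt.\end{aligned} \tag{6}$$
If $\Pi$ is a matrix semimartingale, $\Lambda$ is its martingale integrand and $\Sigma=I_d\otimes\Pi$, then with full information (6) is Bismut's equation tested by Itô's formula.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Problem 1 is uniformly convex if and only if the Riccati equation has a solution. In this case the solution is unique. The operator $\Upsilon_t$ is multiplication by a $\mathcal G_t$-measurable matrix, and $\mathcal M_t\xi=\hat E_t[M_t\xi]$ for an $\mathcal F_t$-measurable matrix $M_t$. For a.e. $t$,*
$$\delta I\le\Upsilon_t\le cI,\qquad \hat E_t|M_t|^2\le c\,(\rho(t)+b(t))^2. \tag{7}$$
*For every initial pair, the optimal control is*
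$$u(t)=-\Upsilon_t^{-1}E[M_tx(t)\mid\mathcal G_t], \tag{8}$$
*and every admissible control satisfies*
$$J(s,\xi;u)=\langle\Pi_s\xi,\xi\rangle+\int_s^T\big\|\Upsilon_t^{1/2}\big(u(t)+\Upsilon_t^{-1}\mathcal M_tx(t)\big)\big\|^2dt. \tag{9}$$

The main step is to show that the value operator almost commutes with averaging out the noise on a short interval. Let $E^I$ denote conditional expectation given $\mathcal F_0$ and the increments of $w$ outside $I$. We use the following standard identities and the Gaussian Poincaré inequality:
$$\nabla\hat E_\theta=p_\theta\hat E_\theta\nabla,\qquad \nabla E^I=(1-\chi_I)E^I\nabla,\qquad E^I|F-E^IF|^2\le E^I\!\int_I|\nabla_rF|^2dr. \tag{10}$$
Set
$$\lambda=\rho+b,\qquad \varepsilon_I^2=\int_I\lambda^2dt,\qquad \nabla^s=(1-p_s)\nabla,\qquad \|F\|_{(s)}^2=\|F\|^2+\|\nabla^sF\|^2.$$
If $v\in\mathbb D$ is $\mathcal G_s$-measurable, then $\nabla^sv=0$. Assumption 1 therefore gives
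$$\|D_tv\|_{(s)}\le c\|v\|. \tag{11}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold and let Problem 1 be uniformly convex. If $I\subset(0,t]$ has left endpoint $s$ and $\eta\in\mathbb D_t$, then*
$$\|[\Pi_t,E^I]\eta\|\le c\,\varepsilon_I\|\eta\|_{(s)}.$$

*Proof. Step 1: the observation.* For $\theta\ge s$ and $F\in\mathbb D$, we claim that
$$\|[\hat E_\theta,E^I]F\|\le\|[p_\theta,\chi_I]\|\,\|\nabla^sF\|. \tag{12}$$
Let $X=(1-E^I)\hat E_\theta E^I$. By (10),
$$\|XF\|\le\|\chi_Ip_\theta(1-\chi_I)\nabla F\|\le\|[p_\theta,\chi_I]\|\,\|\nabla^sF\|,$$
because $\chi_Ip_\theta(1-\chi_I)$ vanishes on $S_s$.

Decompose $F=\sum_kF_k$ into Wiener chaoses in the variables $w(f)$, $f\perp S_s$, treating the remaining variables as parameters. Then $\|\nabla^sF\|^2=\sum_k k\|F_k\|^2$. Both conditional expectations preserve each chaos, since $p_\theta$ and $1-\chi_I$ are the identity on $S_s$. Thus $X$, and hence $X^*$, has norm at most $\sqrt k\,\|[p_\theta,\chi_I]\|$ on the $k$th chaos. The commutator is $X-X^*$, whose two terms are the off-diagonal blocks relative to $E^I$. This proves (12).

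*Step 2: regularity of the optimizer.* For the initial pair $(t,\eta)$, write $g=L\eta+Nu$ in (4). Let $u\in L^2(t,T;\mathbb D)$ be adapted. Differentiating the linear equations (1) and (4), as in [17, 18], gives
$$\nabla g(\theta)=\chi_{(0,\theta]}(L\nabla\eta+N\nabla u)(\theta)+e(\theta),\qquad \|e\|\le c(\|\eta\|+\|u\|). \tag{13}$$
Here $L$ and $N$ act coordinatewise on $H$-valued variables.

Indeed, on $[r\vee t,T]$ the derivatives $\nabla_r(x,y,q)$ solve the same equations with data $(\nabla_r\eta,\nabla_ru)$ and two additional inputs. One consists of the derivatives of the coefficients multiplied by $x,u,y,q$. The other, present when $r>t$, is the initial value $(Cx+Du)(r)$. Before time $r$ the derivatives vanish. The usual $L^2$ estimates, squared and integrated in $r$, give the bound on $e$.

Let $(\mathbf Eu)(\theta)=\hat E_\theta u(\theta)$. For small $\gamma>0$, the operator $1-\gamma\mathbf EN$ is a strict contraction on $\mathcal U_t$. Hence the iteration
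$$u_0=0,\qquad u_{j+1}=u_j-\gamma\mathbf E(L\eta+Nu_j)$$
converges to the optimal control $u$.

Define the projection $(\tilde{\mathbf E}z)(\theta)=p_\theta\hat E_\theta z(\theta)$. Its range lies in $H\otimes\mathcal U_t$ and contains $\nabla^su_j$. By (10) and (13),
$$\nabla^su_{j+1}=(1-\gamma\tilde{\mathbf E}N)\nabla^su_j-\gamma\tilde{\mathbf E}\big(L\nabla^s\eta+(1-p_s)e_j\big).$$
The first operator is again a strict contraction, because a compression of $N$ retains its upper and lower bounds. Thus $\|\nabla^su_j\|\le c\|\eta\|_{(s)}$. The same argument with $\nabla$ shows that $u\in L^2(t,T;\mathbb D)$. Using (13) once more, the optimizer and its gradient satisfy
$$\int_t^T\big(\|u\|_{(s)}^2+\|g\|_{(s)}^2\big)d\theta\le c\|\eta\|_{(s)}^2. \tag{14}$$

*Step 3: stability.* For a coefficient $\alpha$, we have $[\alpha,E^I]=[\alpha-E^I\alpha,E^I]$. By (10), this has norm at most $c|I|^{1/2}$, with an extra factor $b(\theta)$ for $B_\theta$. Also, $E^I$ preserves adaptedness and commutes with stochastic integration over $(t,T]$. Applying it to (1) and (4) gives $\|[\mathbf J,E^I]\|\le c|I|^{1/2}\le c\varepsilon_I$.

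Let $O$ denote an error of norm at most $c\varepsilon_I\|\eta\|_{(s)}$. By (3), (12) and (14), the admissible control $\tilde u=\mathbf EE^Iu$ equals $E^Iu+O$. Therefore
$$\mathbf J(E^I\eta,\tilde u)=(E^I\Pi_t\eta,\;E^Ig)+O.$$
Since $\mathbf Eg=0$, we also have $\mathbf EE^Ig=[\mathbf E,E^I]g=O$. By coercivity, $\tilde u$ differs by $O$ from the optimal control for $E^I\eta$. Comparing first components gives $\Pi_tE^I\eta=E^I\Pi_t\eta+O$. ∎

**Lemma 3.** *Under the hypotheses of Lemma 2, let $I=(s,t]$. For adapted $\sigma\in L^2(I;\mathbb D)$ and $\xi\in L^2_s$,*
$$\Big\|E_s\Pi_t\int_I\sigma\cdot dw\Big\|\le c\,\varepsilon_I\Big(\int_I\|\sigma\|_{(s)}^2dr\Big)^{1/2}, \tag{15}$$
$$0\le\Gamma_I(\xi,0)\le c\,\varepsilon_I^2\|\xi\|^2. \tag{16}$$
*Moreover, $t\mapsto\Pi_tE_t$ is weakly continuous.*

*Proof.* For $Z=\int_I\sigma\cdot dw$, we have $E^IZ=0$ and $\|Z\|_{(s)}^2\le c\int_I\|\sigma\|_{(s)}^2dr$. Since $E_s=E_sE^I$, Lemma 2 gives (15).

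Next let $u$ be a step control, equal to $v_j\in\mathbb D\cap L^2(\mathcal G_{r_j})$ on $I_j=(r_j,r_{j+1}]$. Apply the same argument on each $I_j$, keeping the operator $\Pi_t$, and use (11). Summing by Cauchy–Schwarz gives
$$\Big\|E_s\Pi_t\int_IDu\cdot dw\Big\|\le c\,\varepsilon_I\|u\|. \tag{17}$$
Such controls are dense, so (17) holds for every admissible control on $I$.

Let $x^0$ be the state with data $(\xi,0)$, and let $x^u$ be the state with data $(0,u)$. Then
$$\Gamma_I(\xi,u)=\Gamma_I(\xi,0)+2\ell+\Gamma_I(0,u),\qquad \ell=\int_I\langle Qx^0,x^u\rangle dr+\langle\Pi_tx^0(t),x^u(t)\rangle .$$
The state estimates give $\sup_I\|x^u\|\le c\|u\|$, together with
$$\|x^0(t)-\xi\|\le c\varepsilon_I\|\xi\|,\qquad \Big\|x^u(t)-\int_IDu\cdot dw\Big\|\le c\varepsilon_I\|u\|.$$
With (17), these imply $|\ell|\le c\varepsilon_I\|\xi\|\|u\|$. The minimum of $\Gamma_I(\xi,u)$ over $u$ is zero, and $\Gamma_I(0,u)\ge\delta\|u\|^2$. This yields (16).

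It follows that $|V(t,\xi)-V(s,\xi)|\le c\varepsilon_I\|\xi\|^2$. Since $E_t$ is strongly continuous, the last assertion follows. ∎

*Proof of Theorem 1. Sufficiency.* This part does not use Assumption 2. Suppose that a solution exists, and put $\Theta_t=\Upsilon_t^{-1}\mathcal M_t$. If $\xi\in\mathbb D_s$ and $u\in\mathcal U_s\cap L^2(s,T;\mathbb D)$, the state is a test process, and
$$\mathcal L_t(x,Ax+Bu,Cx+Du)-\mathcal L_t(x,Ax,Cx)+\langle Ru,u\rangle=2\langle\mathcal M_tx,u\rangle+\langle\Upsilon_tu,u\rangle. \tag{18}$$
Thus (6) gives (9), which extends to all $(\xi,u)$ by density.

Both $\|\Theta_t\|$ and $b(t)$ are square-integrable. Contraction on short intervals therefore shows that (1), with $u=-\Theta x+v$ and $v\in\mathcal U_s$, has a unique solution. It satisfies $\|u\|\le c(\|\xi\|+\|v\|)$. Hence (9) implies uniform convexity, optimality of $u=-\Theta x$, and $V(s,\xi)=\langle\Pi_s\xi,\xi\rangle$. In particular, $\Pi$ is unique.

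For two solutions, the integrands in (6) consequently agree a.e. along each test process. Use $x(t)=\xi+\sigma\cdot(w(t)-w(s))$, with rational $r\le s$ and with $\xi,\sigma$ in countable dense subsets of $\mathbb D_r$. Let $s\uparrow t$ and then $r\uparrow t$. For a.e. $t$ and all $\xi,\sigma\in\mathbb D_t$, we obtain
$$\langle(\Sigma_t-\tilde\Sigma_t)\sigma,\sigma\rangle+2\langle\xi,(\Lambda_t-\tilde\Lambda_t)\sigma\rangle+k_t(\xi)=0,$$
where $k_t$ is a quadratic form. Therefore $\Sigma=\tilde\Sigma$ and $\Lambda=\tilde\Lambda$.

*Necessity.* Assume uniform convexity and take $\Pi$ from Lemma 1.

*Step 1: construction.* Divide $(0,T]$ into intervals $I=(s,s+h]$ of length $h=2^{-k}T$. Put $Z_I\sigma=(E_s\sigma)\cdot(w(s+h)-w(s))$. For $t\in I$, define
$$\Sigma^k_t=\frac{Z_I^*\Pi_{s+h}Z_I}{h},\qquad \Lambda^k_t=\frac{E_s\Pi_{s+h}Z_I}{h},\qquad \langle\Delta^k_t\xi,\xi\rangle=\frac{\Gamma_I(E_s\xi,0)}{h},$$
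with $\Delta^k_t$ self-adjoint. Let $\lambda_k(t)^2=\varepsilon_I^2/h$. Lemma 3 gives
$$\|\Sigma^k_t\|\le c,\qquad \|\Lambda^k_t\sigma\|\le c\lambda_k(t)\|\sigma\|_{(s)},\qquad \|\Delta^k_t\|\le c\lambda_k(t)^2.$$
The dyadic averages $\lambda_k^2$ converge to $\lambda^2$ in $L^1$, so these bounds are uniformly integrable. Apply weak compactness and a diagonal argument to countable dense sets of vectors. Along a subsequence, all matrix elements converge weakly in $L^1(0,T)$. The limits define operators on $\mathcal F_t$-measurable variables satisfying
$$\|\Sigma_t\|\le c,\qquad \|\Lambda_t\sigma\|\le c\lambda(t)\|\sigma\|_{(t)},\qquad \|\Delta_t\|\le c\lambda(t)^2 \tag{19}$$
a.e. Here we used $p_t=p_{t-}$ for a.e. $t$.

Define $\Upsilon$ and $\mathcal M$ by (5). By (11) and (19), $\|\Upsilon_t\|\le c$ and $\|\mathcal M_t\|\le c\lambda(t)$.

For each rational $r$, choose a countable dense subset of $L^2(\mathcal G_r)$ consisting of bounded scalars with bounded derivatives. By Lemma 1, these scalars commute with $\Sigma^k_t$ and $\Lambda^k_t$ whenever $s\ge r$. They therefore commute with $\Upsilon_t$ and $\mathcal M_t^*$ for a.e. $t>r$. Since $\mathcal G_t=\mathcal G_{t-}$ for a.e. $t$, both operators are multiplication by the matrices whose columns are their values at the constant unit vectors. Call these matrices $\Upsilon_t$ and $M_t'$. The operator bounds give the upper bounds in (7).

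*Step 2: the product formula.* Let $s_0$ be dyadic, and let $x\in C([s_0,T];L^2)$ be adapted. Suppose that adapted processes $a^k$ and $\sigma^k$ converge to $a$ in $L^1(s_0,T;L^2)$ and to $\sigma$ in $L^2(s_0,T;\mathbb D)$. We claim that, along the subsequence,
$$\sum_{I\subset(s_0,T]}\Big[V\Big(s+h,\,x(s)+\int_Ia^kdt+\int_I\sigma^k\cdot dw\Big)-V(s+h,x(s))\Big]\longrightarrow\int_{s_0}^T\mathcal L_t(x,a,\sigma)dt. \tag{20}$$

Expand each square. By (15) and Cauchy–Schwarz, the terms pairing $x(s)$ with the stochastic integral sum to at most $c\|\lambda\|\sup\|x\|\,\|\sigma^k\|_{L^2(\mathbb D)}$. The other terms are bounded using $\|\Pi\|\le c$ and the Itô isometry. Thus the sum is locally Lipschitz in $(a^k,\sigma^k)$, uniformly in $k$. The proposed limit is locally Lipschitz too.

It therefore suffices to treat a fixed pair $(a,\sigma)$ of adapted dyadic step processes. For large $k$, the sum is then
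$$\int_{s_0}^T\big[2\langle\Pi_{s+h}x(s),a\rangle+\langle\Sigma^k_t\sigma,\sigma\rangle+2\langle x(s),\Lambda^k_t\sigma\rangle\big]dt+O(h^{1/2}),$$
where $(s,s+h]$ contains $t$. Step 1 and the weak continuity of $\Pi$ prove (20).

Now let $x$ be a test process, and let $\Phi(t,s)$ be the fundamental matrix of (1) with $u=0$. On $I$, put $x^k(t)=\Phi(t,s)x(s)$. Then $x^k\to x$ uniformly in $\mathbb D$. Moreover,
$$\begin{aligned}V(s+h,x(s+h))-V(s,x(s))={}&V(s+h,x(s+h))-V(s+h,x^k(s+h))\\&+\Gamma_I(x(s),0)-\int_I\langle Qx^k,x^k\rangle dt.\end{aligned}$$
Sum over $I$, and apply (20) once to $(a,\sigma)$ and once to $(Ax^k,Cx^k)$. This gives (6) with $\langle\Delta_tx,x\rangle$ in place of its last term. Continuity removes the restriction to dyadic initial times. By (18) and density, for every interval and all admissible data,
$$\Gamma_I(\xi,u)=\int_I\big[\langle\Delta_tx,x\rangle+2\langle\mathcal M_tx,u\rangle+\langle\Upsilon_tu,u\rangle\big]dt. \tag{21}$$

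*Step 3: identification of $\Delta$.* Take $\xi=0$ and $u=v\in L^2(\mathcal G_r)$ on $I$, where $r$ precedes $I$. Then $\|x(t)\|^2\le c|I|\|v\|^2$ on $I$. The first two terms of (21) therefore contribute $o(|I|)$, while $\Gamma_I(0,v)\ge\delta|I|\|v\|^2$. Lebesgue differentiation, applied to countable dense sets of $v$ and rational $r$, gives $\Upsilon_t\ge\delta I$ a.e.

Set $\Theta=\Upsilon^{-1}\mathcal M$ and $\Delta^0=\Delta-\mathcal M^*\Upsilon^{-1}\mathcal M$. The integrand of (21) becomes
$$\langle\Delta^0_tx,x\rangle+\|\Upsilon_t^{1/2}(u+\Theta_tx)\|^2.$$
Let $x^{s,\xi}$ solve (1) with $u=-\Theta x$. It satisfies $\|x^{s,\xi}(t)-\xi\|\le c\varepsilon_{(s,t]}\|\xi\|$. Let $s<t$ range over the rationals and $\xi$ over a countable dense subset of $L^2_s$. The resulting values $x^{s,\xi}(t)$ are dense in $L^2_t$.

Regret is nonnegative on every subinterval, so $\langle\Delta^0_tx^{s,\xi}(t),x^{s,\xi}(t)\rangle\ge0$ a.e. By density, $\Delta^0_t\ge0$ a.e. Along an optimal pair the regret is zero, so both nonnegative terms of the integrand vanish. The optimal state is thus $x^{s,\xi}$, and density now gives $\Delta^0_t=0$ a.e. This proves (6). ∎

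We next show that Assumption 2 cannot be weakened.

**Theorem 2.** *Fix an information structure and $\rho\in L^2(0,T)$ with $\rho\ge1$. The following are equivalent. The constants in (b) and (c) may depend on the problem.*

*(a) Assumption 2 holds.*

*(b) For all $n,m$ and every uniformly convex problem satisfying Assumption 1, the Riccati equation has a solution with $\|\mathcal M_t\|\le c(\rho(t)+b(t))$ a.e.*

*(c) For every problem satisfying Assumption 1 with deterministic coefficients, $n=2$, $m=d+1$, $A=C=Q=0$, $R=I$ and $P_T=I$, the optimal pairs from all initial pairs satisfy*
$$\|u(t)\|\le c(\rho(t)+|B_t|)\|x(t)\|\quad\text{a.e.}$$

*Proof.* Theorem 1 gives (a)⇒(b), and its sufficiency part gives (b)⇒(c). Assume (c).

We use the following consequence of Baire's theorem. Let $j\in\{1,2\}$, let $\omega\ge1$ be integrable, and let $N_I$ be continuous seminorms on $L^j(0,T)$, possibly vector-valued, indexed by intervals. Suppose that each $z$ satisfies $N_I(z)^2\le c(z)\int_I(\omega+|z|^j)$ for all $I$. Then
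$$N_I(z)^2\le c\|z\|_{L^j}^2\int_I\omega\qquad\text{whenever }z=0\text{ on }I. \tag{22}$$
Indeed, the sets on which $c(z)$ can be taken to be a given integer are closed. One of them contains a ball, whose center $z_0$ may be chosen bounded. For small $z$ vanishing on $I$, use $N_I(z)\le N_I(z_0+z)+N_I(z_0)$, and then rescale.

For $0\le\psi\in L^1(0,T)$ and $f\in H$, consider the control $u=(u_0,v)$ and the system
$$dx_1=\sqrt{\psi(t)}\,u_0\,dt+v'dw,\qquad dx_2=f(t)'v\,dt. \tag{23}$$
For an initial time $s$, put
$$O_s=2+\int_s^T\psi(t)p_t\,dt,\qquad \varphi=O_s^{-1}f.$$
Choose the initial state and control
$$x_1(s)=w\big(\chi_{(0,s]}(f-\varphi)\big),\qquad x_2(s)=-1-\int_s^Tf'(f-\varphi)dt,$$
$$u_0(t)=-\sqrt{\psi(t)}\,w(p_t\varphi),\qquad v(t)=f(t)-\varphi(t).$$
Then $x(T)=(w(\varphi),-1)$. The gradient in (4) is
$$g=\big(u_0+\sqrt\psi\,E_tw(\varphi),\;v+\varphi-f\big),$$
so $\hat E_tg(t)=0$. The control is therefore optimal. Its states are bounded in $L^2$, uniformly in $s$. Hence (c) gives, for all $I=(s,t]$,
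$$\|\chi_IO_s^{-1}f\|^2\le c(\psi,f)\int_I(\rho^2+\psi+|f|^2).$$

Apply (22) in the variable $f$, with $\omega=\rho^2+\psi$. Since $O_s^{-1}$ is self-adjoint,
$$\|[O_s^{-1},\chi_I]\|^2=\|\chi_IO_s^{-1}(1-\chi_I)\|^2\le c(\psi)\int_I(\rho^2+\psi).$$
The same type of bound holds for $[O_s,\chi_I]=-O_s[O_s^{-1},\chi_I]O_s$. Put $p_\psi=\int_0^T\psi(r)p_r\,dr$. Because $p_r\chi_I=0$ for $r\le s$, we have $[O_s,\chi_I]=[p_\psi,\chi_I]$. Splitting into positive and negative parts gives, for every $\psi\in L^1$,
$$\|[p_\psi,\chi_I]\|^2\le c(\psi)\int_I(\rho^2+|\psi|).$$

Apply (22) again, now in the variable $\psi$. For $I\subset(0,\theta]$, take $\psi=h^{-1}1_{(\theta,\theta+h]}$. As $h\downarrow0$, $p_\psi\to p_\theta$ strongly, and we obtain (3). The general case follows from $[p_\theta,\chi_I]=[p_\theta,\chi_{I\cap(0,\theta]}]$. ∎

The weight $\Sigma$ can be identified explicitly. Let
$$P_t=E_t\Big[\Phi(T,t)'P_T\Phi(T,t)+\int_t^T\Phi(\theta,t)'Q_\theta\Phi(\theta,t)d\theta\Big]$$
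be the solution of the linear Lyapunov equation. It is bounded and continuous in $L^2$. Put
$$\mathcal M(t,\theta)\xi=\hat E_\theta[M_\theta\Phi(\theta,t)\xi],\qquad \mathcal K(t,\theta)=\mathcal M(t,\theta)^*\Upsilon_\theta^{-1}\mathcal M(t,\theta).$$
For the $k$th dyadic interval $I$ containing $t$, let $f_I^i=|I|^{-1/2}1_Ie_i$, where $e_i$ are the unit vectors of $\mathbb R^d$.

**Corollary 1.** *Let Assumptions 1 and 2 hold and let Problem 1 be uniformly convex. For each $\theta<T$, the limit $\pi_\theta^{ij}(t)=\lim_k\langle p_\theta f_I^i,f_I^j\rangle$ exists for a.e. $t$. In the weak operator sense, for a.e. $t$,*
$$\Pi_t=P_t-\int_t^T\mathcal K(t,\theta)d\theta,\qquad \Sigma_t=I_d\otimes P_t-\int_t^T\pi_\theta(t)\otimes\mathcal K(t,\theta)d\theta. \tag{24}$$

*Proof.* By (3), the $k$th approximation to $\pi_\theta$ differs on $I$ from the mean of the next one by $O(\varepsilon_I)$. This difference has $L^2(0,T)$ norm $O(2^{-k/2})$. The bounded sequence of approximations is therefore an $L^2$-bounded dyadic martingale plus an absolutely convergent series, and it converges a.e.

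The first formula is (9) with $u=0$, and it holds at every time. Apply it at time $s+h$ to $\xi=\sum_i\sigma_iw(f_I^i)$, where $\sigma$ is bounded and $\mathcal F_r$-measurable with $r<t$. For large $k$, the left side is $\langle\Sigma^k_t\sigma,\sigma\rangle$. The term containing $P$ tends to $\sum_i\langle P_t\sigma_i,\sigma_i\rangle$, and the integrand is bounded by $c\lambda(\theta)^2$.

Put $Y=\Upsilon_\theta^{-1/2}M_\theta$. Since $\Phi(\theta,s+h)\sigma_i\to\Phi(\theta,t)\sigma_i$ in $L^4$, it remains to show, for $\zeta_i\in L^4$, that
$$\Big\|\hat E_\theta\Big[Y\sum_i\zeta_iw(f_I^i)\Big]\Big\|^2\longrightarrow\sum_{i,j}\pi_\theta^{ij}(t)\big\langle\hat E_\theta[Y\zeta_i],\hat E_\theta[Y\zeta_j]\big\rangle .$$
By (7), both sides are continuous in $\zeta\in L^4$, uniformly in $I$. We may thus assume that $\zeta$ is bounded, in which case $\hat E_\theta[Y\zeta_i]$ is bounded.

Split $w(f)=w(p_\theta f)+w((1-p_\theta)f)$. The conditional Bessel inequality shows that $f\mapsto\hat E_\theta[Y\zeta_iw((1-p_\theta)f)]$ is Hilbert–Schmidt. Its contribution vanishes because $f_I^i\to0$ weakly. The variables $w(p_\theta f_I^i)$ are $\mathcal G_\theta$-measurable, and
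$$w(p_\theta f_I^i)w(p_\theta f_I^j)-\langle p_\theta f_I^i,f_I^j\rangle\to0$$
weakly in $L^2$. This gives the required limit. Dominated convergence and density in $\sigma$ complete the proof. ∎

**Remark 2.** The matrix $\pi_\theta(t)$ measures the part of the noise at time $t$ that is known at time $\theta$. Full information gives $\Sigma=I_d\otimes\Pi$, as in [4]. A delay $h$ restricts the integral for $\Sigma_t$ to $\theta\ge t+h$. Deterministic control gives $\Sigma=I_d\otimes P$.

In the last case take $d=1$, and put $M(t,\theta)=E_t[M_\theta\Phi(\theta,t)]$. This process satisfies $dM=-(MA+\bar MC)dt+\bar Mdw$ in the variable $t$. Let $\bar P$ be the martingale integrand of $P$. Itô's formula for the first identity in (24), followed by the uniqueness argument above, gives
$$\Lambda_t\sigma=\bar P_t\sigma-\int_t^TM(t,\theta)'\Upsilon_\theta^{-1}E[\bar M(t,\theta)\sigma]d\theta .$$
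Substitution in (5) yields exactly the coupled system of [10]. Its solvability, assumed there, thus follows from Assumption 1 and uniform convexity.

**Corollary 2.** *Assumption 2 holds in each of the following cases.*

*(i) The observation is*
$$dY(t)=\Big(\int_0^tk(t,r)dw(r)\Big)dt+F_tdw(t),\qquad Y(0)=0,$$
*where $k,F$ are bounded and deterministic and $FF'$ is uniformly positive. At time $t$ the controller knows $Y_i$ on $[0,\tau_i(t)]$, where $\tau_i$ is deterministic, nondecreasing and right-continuous, with $0\le\tau_i(t)\le t$. Here one can take $\rho=1$.*

*(ii) The controller receives finitely many measurements $w(f_j)$ at fixed times $t_j$, where $f_j\in H$ vanishes after $t_j$. Here one can take $\rho=1+\sum_j|f_j|$.*

*Proof.* In (i), $\int\phi'dY=w(U\phi)$, where
$$(U\phi)(r)=F_r'\phi(r)+\int_r^Tk(t,r)'\phi(t)dt.$$
The operator $FU$ is an invertible multiplication plus a Volterra operator with bounded kernel. It is therefore invertible, and $U$ is bounded below. Let $q_\theta$ restrict the $i$th component to $(0,\tau_i(\theta)]$. Then
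$$p_\theta=Uq_\theta(q_\theta U^*Uq_\theta+1-q_\theta)^{-1}q_\theta U^*,$$
and the inverse is bounded uniformly in $\theta$. We have $[q_\theta,\chi_I]=0$ and $\|U\chi_I-\chi_IU\|\le c|I|^{1/2}$. The commutator rules for products and inverses give (3).

In (ii), there are finitely many projections, and each satisfies $\|\chi_Ip_\theta\|^2\le c\sum_j\int_I|f_j|^2$. ∎

Case (i) includes full information, deterministic control, hidden noise components, unequal and time-varying delays, and noisy observation of an Ornstein–Uhlenbeck factor driving the coefficients.

**Remark 3.** A simple observation can violate (3) for every $\rho$. Let $d=2$ and $0<h<T$, and let the controller observe $w_1(t)+w_2((t-h)^+)$. For $h<r\le\theta$, the projection $p_\theta$ averages the two values $f_1(r)$ and $f_2(r-h)$.

Consider the scalar system $dx=u_0dt+v'dw$ with cost $E[\int|u|^2dt+x(T)^2]$. Take $I=(s,t]\subset(h,T)$ with $|I|<h$. Use the calculation for $x_1$ in (23), with $\psi=1$ and $f=(0,|I|^{-1/2}1_{I-h})$. Since $f$ vanishes after $s$, the second state plays no role. The optimal control satisfies
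$$v_1(r)=|I|^{-1/2}\frac{T-r}{4(2+T-r)},\qquad r\in I.$$
As $t\downarrow s$, its energy on $I$ stays away from zero, while the states remain bounded in $L^2$. Thus no $\mu\in L^2(0,T)$ satisfies $\|u(r)\|\le\mu(r)\|x(r)\|$ for all optimal pairs.

One might hope that unbounded gains would restore the Riccati method for every information structure. The last theorem excludes any version in which the regret is a time integral.

**Theorem 3.** *Let $T=2$, $d=4$ and $x(0)=0$. Consider*
$$dx=u_1dw_1+u_2dw_2\ \text{ on }[0,1],\qquad dx=u_1dt\ \text{ on }[1,2],$$
*with cost $E[\int_0^2|u|^2dt+x(2)^2]$. There is an information structure, trivial before time $1$ and constant afterwards, such that every admissible control satisfies*
$$\frac{d}{dt}\Big[\int_0^t|u|^2dr+V(t,x(t))\Big]=0\quad\text{for a.e. }t\in(0,1).$$
*Nevertheless, the bracket increases by at least $\frac32\int_0^1|u|^2dr$ over $[0,1]$. The projection $p_1$ can be chosen to be a compact perturbation of a multiplication operator.*

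*Proof.* Davidson's theorem [15] states the following. Every dimension-preserving order isomorphism between two nests on separable complex Hilbert spaces is implemented by an invertible operator. This operator can be chosen to be a unitary plus a compact operator of arbitrarily small norm.

Let $\nu$ be an atomless singular probability measure with support $[0,1]$. Apply the theorem to the continuous nests $L^2((t,1],dr)$ and $L^2((t,1],\nu)$, indexed by $t\in[0,1]$. After scaling, we obtain an invertible $X$ mapping each space of the first nest onto the corresponding space of the second, with
$$\tfrac32\le X^*X\le2,\qquad X^*X-\tfrac74\ \text{compact}.$$
Identify $\mathbb C$ with $\mathbb R^2$, and put $Z=4-2X^*X$. Then $0\le Z\le1$. Take $\mathcal A_t$ trivial, $S_t=\{0\}$ for $t<1$, and
$$S_t=\{(Z^{1/2}f,(1-Z)^{1/2}f):f\in L^2(0,1;\mathbb R^2)\}\qquad(t\ge1),$$
where functions are extended by zero. The upper left block of $p_1$ is $Z$. Since $Z-\frac12$ is compact, $p_1$ is a multiplication plus a compact operator.

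Direct minimization on $[1,2]$ gives $V(1,\xi)=\|\xi\|^2-\frac12\|\hat E_1\xi\|^2$. Controls on $[0,1]$ are deterministic. Such a control, followed by its optimal continuation, therefore costs
$$2\|u\|^2-\tfrac12\langle Zu,u\rangle=\|Xu\|^2.$$
For $t\le1$, the bracket in the theorem equals
$$\min_{v\in L^2((t,1],dr)}\|X(u+v)\|^2=\int_{[0,t]}|(Xu)(r)|^2\,\nu(dr).$$
Its derivative vanishes a.e. because $\nu$ is singular. Its total increase is $\|Xu\|^2\ge\frac32\|u\|^2$. ∎

## 4 Conclusion

For linear observations of the noise and coefficients satisfying Assumption 1, condition (3) decides exactly whether all uniformly convex problems have feedback gains of order $\rho+b$. When it holds, one uniquely solvable Riccati equation gives the controller, and (24) identifies its weight. Outside this class, both square-integrable feedback and the differential form of Bellman's principle can fail.

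The existence theorem uses bounded Malliavin derivatives, so it does not contain the full-information results [4–6] for merely measurable coefficients. Nonlinear observations of $w$ and control-dependent observations are not covered. In Theorem 2 the function $\rho$ is common to all problems; we have not characterized the structures for which each problem has its own square-integrable gain bound.
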